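# Uniform Hölder error bounds for convex constraints with a generic matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $x\in K$, $Ax=y$, where $K$ is compact and convex and $A$ has $m$ rows. We look for an error bound whose exponent and constant serve all feasible right-hand sides, including the irregular ones. With no further assumptions on $K$, we prove that for almost every $A$ such a bound holds with every exponent smaller than $1/(m+1)$. For Gaussian $A$, the constant is estimated through the diameter and Gaussian width of $K$. The threshold $1/(m+1)$ cannot be improved, even for sets defined by one inequality with a Lipschitzian derivative. If $K$ is semialgebraic or, more generally, definable, the exponent $1/2$ is valid for almost every $A$. For nonconvex equations with Lipschitzian derivatives, after a generic polynomial perturbation, we estimate the distance to a local minimizer of the residual with an exponent depending only on $m$. An application to exterior penalty methods is given.

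**Key words.** error bound – convex set – shadow boundary – $C^{1,1}$-mapping – Kakeya estimate – exterior penalty

## 1. Error bounds and irregular right-hand sides

An error bound estimates the distance to the solution set of a constraint system by the violation of the constraints. Such estimates underlie optimality conditions, exact penalization and convergence rates of algorithms; see [14]. In parametric problems, one needs an estimate that remains valid as the right-hand side varies.

Let $K\subset\mathbb R^n$ be a compact convex set of diameter $\Delta>0$, let $A$ be an $m\times n$ matrix, and put
$$D(y)=\{x\in K\mid Ax=y\}.\tag{1}$$
A *uniform error bound of order $\gamma$* is the property
$$\operatorname{dist}(x,D(y))\le M\|Ax-y\|^{1/\gamma}\qquad\forall x\in K,\ \forall y\in AK,\tag{2}$$
with $M$ independent of both $x$ and $y$. Convex inequalities and conic constraints reduce to this format (Corollary 1). Two cases are classical.

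**Theorem 1** (Hoffman [8], Robinson [15]). *If $K$ is a polytope, then (2) holds with $\gamma=1$. For any $K$, if $AK$ contains the ball of radius $r>0$ about $y$, then $\operatorname{dist}(x,D(y))\le(\Delta/r)\|Ax-y\|$ for all $x\in K$.*

The second estimate degenerates as $y$ approaches the boundary of $AK$. Boundary points cannot simply be discarded: once the objectives are included among the rows of $A$, every optimal or Pareto value is such a point.

At the boundary, no estimate is valid in general. If a planar set $K$ is flat to infinite order at an exposed point, the corresponding supporting functional admits no Hölder bound. Uniformity can fail even for simple sets. Let $K$ be the convex hull of the circle $\{x_1^2+x_2^2=1,\ x_3=0\}$ and the point $x=(1,0,1)$, and let $A$ select the first two coordinates. As $y\ne(1,0)$ tends to $(1,0)$ along the circle, $\|Ax-y\|\to0$, while $\operatorname{dist}(x,D(y))\ge1$.

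Known results for irregular systems rely on smoothness or algebraic structure. Izmailov and Solodov [10] obtained a local bound of order 2 for equations with Lipschitzian derivatives, under a 2-regularity condition at the given solution. For polynomial data, a Hölder bound holds for each fixed $y$, but the general estimates of its order are exponential in $n$ [1, 3]. For linear matrix inequalities the order can be exponential in the singularity degree [17], and for the exponential cone Hölder bounds can fail [13].

There are also results on generic data. Sard-type theorems [9] exclude an exceptional set of right-hand sides. Generic objectives on a fixed semialgebraic convex set are treated in [2], and generic smooth families with at most four parameters are classified in [7]. The result closest to ours belongs to convex geometry.

**Theorem 2** (Ewald, Larman and Rogers [6] for $n=m+1$; Zalgaller [21]). *If $K$ has nonempty interior and $m<n$, then for almost every $A$ the set $D(y)$ is a single point for every boundary point $y$ of $AK$.*

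This statement contains no rate. In Sect. 2 we prove that, for every compact convex $K$ and almost every $A$, the bound (2) holds for all $\gamma>m+1$. We use the covering argument of [6] at all scales, after a reduction from $\mathbb R^n$ to $\mathbb R^{m+1}$. To our knowledge, no Hölder bound was previously known in this generality, even with a constant depending on $y$.

In Sect. 3 we show that the threshold $m+1$ is optimal, already for bodies with $C^{1,1}$ boundary. In contrast, definable sets have order 2 for almost every $A$, whatever the value of $m$. Thus the smoothness class of [10] behaves here like the class of all convex sets. We do not decide whether $\gamma=m+1$ itself is admissible for all $K$ when $m\ge2$. Sect. 4 gives a weaker form of error bound for nonconvex equations with Lipschitzian derivatives, and Sect. 5 treats penalty methods.

Norms are Euclidean unless indicated otherwise, and $B$ is the closed unit ball. We write $\operatorname{bd}$ for the boundary and $\operatorname{vol}$ for Lebesgue measure. A *convex body* is a compact convex set with nonempty interior. A vector or matrix is *Gaussian* if its entries are independent standard normal variables. The Gaussian width of $K$ is $w(K)=\mathbb E\max_{x\in K}\langle g,x\rangle$, where $g$ is Gaussian.

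We end this section with the Kakeya estimate, which is needed only for part (b) of Theorem 7.

**Theorem 3** (Córdoba [4] for $d=2$; Wang and Zahl [19] for $d=3$). *Let $d\in\{2,3\}$. For all $\eta,c>0$ there is $c'>0$ such that the following holds for all sufficiently small $\tau>0$. Let $T_1,\dots,T_N\subset\mathbb R^d$ be the $\tau$-neighborhoods of unit segments with $\tau$-separated directions, and let $Y_l\subset T_l$ be measurable sets with $\operatorname{vol}Y_l\ge c\operatorname{vol}T_l$. Then*
$$\operatorname{vol}\bigcup_lY_l\ge c'\tau^\eta N\tau^{d-1}.$$

## 2. The boundary modulus. Error bounds for arbitrary convex sets

**Definition 1.** The *boundary modulus* of $A$ on $K$ is
$$\omega_A(\varepsilon)=\max\{\|x-\bar x\|\mid x,\bar x\in K,\ A\bar x\in\operatorname{bd}(AK),\ \|Ax-A\bar x\|\le\varepsilon\}.$$

The boundary is taken in $\mathbb R^m$. Thus $A\bar x\in\operatorname{bd}(AK)$ means that $\bar x$ maximizes $\langle\lambda,A\,\cdot\rangle$ on $K$ for some unit vector $\lambda$. This includes the case where $AK$ has empty interior.

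By convexity, the boundary modulus controls all right-hand sides.

**Lemma 1.** *For all $x\in K$ and $y\in AK$,*
$$\operatorname{dist}(x,D(y))\le\omega_A(\|Ax-y\|).$$

*Proof.* Suppose that $y\ne Ax$. Let $A\bar x$, with $\bar x\in K$, be the last point of $AK$ on the ray from $Ax$ through $y$. Then $A\bar x\in\operatorname{bd}(AK)$, and $y=Ax+\theta A(\bar x-x)$ for some $\theta\in(0,1]$. Hence $x+\theta(\bar x-x)\in D(y)$.

The point $x'=\bar x+\theta(x-\bar x)$ belongs to $K$, and $\|Ax'-A\bar x\|=\|Ax-y\|$. Therefore
$$\operatorname{dist}(x,D(y))\le\theta\|x-\bar x\|=\|x'-\bar x\|\le\omega_A(\|Ax-y\|).\qquad\square$$

For a convex body $L\subset\mathbb R^d$ and $c\in\operatorname{int}L$, put
$$Q(c)=\{a\mid c+a\in L,\ c-a\in L\}.$$
This is a symmetric convex body, and $c+Q(c)$ is the Macbeath region of $c$. The next lemma is a form of the covering argument of [6]; see also [16, Sect. 2.3].

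**Lemma 2.** *The union of the sets $Q(c)$, over all $c\in\operatorname{int}L$ with $\operatorname{dist}(c,\operatorname{bd}L)\le\varepsilon$, is contained in a set of volume at most $\frac32\,6^d\varepsilon\operatorname{area}(\operatorname{bd}L)$.*

*Proof.* Let $z=c+a/2$ with $a\in Q(c)$. If $b\in Q(c)$, then $z\pm b/2=c+(a\pm b)/2\in L$. If $b\in Q(z)$, then $c\pm\frac23b=\frac23(z\pm b)+\frac13(c-a)\in L$. Thus
$$\tfrac12Q(c)\subset Q(z)\subset\tfrac32Q(c).$$
It follows that $Q(c')\subset3Q(c)$ whenever $c+\frac12Q(c)$ and $c'+\frac12Q(c')$ intersect.

Among the admissible centers, choose a maximal family $\{c_i\}$ for which the sets $c_i+\frac12Q(c_i)$ are pairwise disjoint. It is countable, because these sets have interior points. By maximality, the union in question is contained in $\bigcup_i3Q(c_i)$. The volume of the latter set is at most $6^d\sum_i\operatorname{vol}(c_i+\frac12Q(c_i))$.

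Each $c_i$ is within $\varepsilon$ of a supporting hyperplane of $L$. If $\nu$ is its unit normal, then $|\langle\nu,a\rangle|\le\varepsilon$ on $Q(c_i)$. Hence the disjoint sets $c_i+\frac12Q(c_i)$ lie in the layer
$$\{z\in L\mid\operatorname{dist}(z,\operatorname{bd}L)\le3\varepsilon/2\}.$$
By the coarea formula and monotonicity of surface area for convex sets, this layer has volume at most $\frac32\varepsilon\operatorname{area}(\operatorname{bd}L)$. $\square$

Put $\rho=w(K)+\sqrt m\,\Delta$.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ such that, for Gaussian $A$ and all $\varepsilon,\delta>0$,*
$$\mathbb P\{\omega_A(\varepsilon)\ge\delta\}\le\frac\varepsilon\delta\Big(\frac{C_0\rho}{\delta}\Big)^m.\tag{3}$$

*Proof.* We may assume $\delta\le\Delta$ and $\varepsilon\le\rho$, since otherwise (3) is trivial.

Let $d=m+1$. Let $G$ be a Gaussian $d\times n$ matrix, and let $U$ be an independent, uniformly distributed orthogonal $d\times d$ matrix. Then $UG$ is Gaussian. We realize $A$ as its first $m$ rows and denote its last row by $e$. Thus $A=U_0G$ and $e=G^Tu$, where $U_0$ consists of the first $m$ rows of $U$, and $u$ is the last row.

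Let $\mathcal E$ be the event that some $x,\bar x\in K$ satisfy
$$A\bar x\in\operatorname{bd}(AK),\qquad\|A(x-\bar x)\|\le\varepsilon,\qquad|\langle e,x-\bar x\rangle|\ge\delta/2.\tag{4}$$
By compactness, this is a closed condition on $(A,e)$. The vector $e$ is independent of $A$, and a standard normal variable exceeds $1/2$ in absolute value with probability greater than $1/2$. Conditioning on $A$, we obtain
$$\mathbb P\{\omega_A(\varepsilon)\ge\delta\}\le2\,\mathbb P(\mathcal E).\tag{5}$$

Now condition on $G$ instead, and put $L=GK+2\varepsilon B\subset\mathbb R^d$. Suppose that (4) holds. Then $GK$ has a supporting hyperplane at $G\bar x$ with a unit normal $U_0^T\lambda$, which is orthogonal to $u$. Moreover,
$$G(x-\bar x)=su+q,\qquad|s|\ge\delta/2,\quad\|q\|\le\varepsilon.$$
The segment from $G\bar x$ to $G\bar x+su$ therefore lies in this hyperplane and in $GK+\varepsilon B$. Its midpoint $c$ is an interior point of $L$, at distance at most $2\varepsilon$ from $\operatorname{bd}L$. Also, $tu\in Q(c)$ for $0\le t\le\delta/4$.

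The vector $u$ is uniform on the sphere. Polar coordinates and Lemma 2 give
$$\mathbb P(\mathcal E\mid G)\,(\delta/4)^d\operatorname{vol}B\le3\cdot6^d\varepsilon\operatorname{area}(\operatorname{bd}L).$$
Fix $x_0\in K$ and let $R=\max_{x\in K}\|G(x-x_0)\|$. Then $\operatorname{area}(\operatorname{bd}L)\le d\,(R+2\varepsilon)^m\operatorname{vol}B$, and so
$$\mathbb P(\mathcal E)\le3d\cdot24^d\,\varepsilon\,\delta^{-d}\,\mathbb E(R+2\varepsilon)^m.\tag{6}$$

By Chevet's inequality, $\mathbb ER$ is at most an absolute multiple of $w(K)+\sqrt d\,\Delta$. Since $R$ is a $\Delta$-Lipschitz function of $G$, Gaussian concentration shows that $(\mathbb ER^m)^{1/m}$ is at most an absolute multiple of $\rho$. For both facts, see [18]. Now (3) follows from (5) and (6). $\square$

We can now prove the main theorem.

**Theorem 4.** *Let $K\subset\mathbb R^n$ be any compact convex set of diameter $\Delta>0$.*

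*(a) Let $A$ be Gaussian and $p\in(0,1)$. With probability at least $1-p$, the set $D(y)$ is a single point for every $y\in\operatorname{bd}(AK)$, and*
$$\|Ax-y\|\ge\frac{p\,t^{m+1}}{(C\rho)^m\log_2^2(2\Delta/t)},\qquad t=\operatorname{dist}(x,D(y)),\tag{7}$$
*for all $x\in K$ and $y\in AK$ with $t>0$. Here $C$ is an absolute constant.*

*(b) For almost every $A\in\mathbb R^{m\times n}$, the set $D(y)$ is a single point for every $y\in\operatorname{bd}(AK)$, and (2) holds for every $\gamma>m+1$, with $M=M(K,A,\gamma)$.*

*Proof.* For $j\ge1$ put
$$\delta_j=2^{-j}\Delta,\qquad\varepsilon_j=\frac{p\,\delta_j^{m+1}}{2j^2(C_0\rho)^m}.$$
By Proposition 1, with probability at least $1-\sum_jp/(2j^2)>1-p$, we have $\omega_A(\varepsilon_j)<\delta_j$ for all $j$. In particular $\omega_A(0)=0$, which is the uniqueness assertion.

Given $x$ and $y$ with $t>0$, choose $j$ so that $\delta_j<t\le2\delta_j$. Lemma 1 and monotonicity of $\omega_A$ imply that $\|Ax-y\|>\varepsilon_j$. Since $\delta_j\ge t/2$ and $j\le\log_2(2\Delta/t)$, this gives (7) with $C=8C_0$.

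Letting $p\to0$, we see that almost every $A$ satisfies the conclusions of (a) for some $p>0$. For $\gamma>m+1$, the function $t^{\gamma-m-1}\log_2^2(2\Delta/t)$ is bounded on $(0,\Delta]$. This proves (b). $\square$

*Remark 1.* The number of variables does not appear in (7). If $K\subset B$, then $\rho\le\sqrt n+2\sqrt m$, regardless of the facial structure or smoothness of $K$.

**Corollary 1.** *Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed convex graph, and put $S(y)=\{x\mid y\in Ax+\Phi(x)\}$. For almost every $A$, every $\gamma>m+1$ and every $R>0$, there is $M$ such that*
$$\operatorname{dist}(x,S(y))\le M\operatorname{dist}(y,Ax+\Phi(x))^{1/\gamma}$$
*whenever $\|x\|\le R$, $\|y\|\le R$ and $S(y)\cap RB\ne\emptyset$.*

*Proof.* Apply Theorem 4 to the sets $K_N=\operatorname{gph}\Phi\cap NB$, $N=1,2,\dots$; those with at most one point are trivial. The $m\times(n+m)$ matrices for which (2) fails for some $N$ and some $\gamma>m+1$ form a null set. This set is invariant under left multiplication by invertible matrices $T$. The map $(T,A)\mapsto T[A\ \ I]$ is a diffeomorphism onto an open set, so $[A\ \ I]$ avoids the null set for almost every $A$.

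If the residual is at most 1, choose $v\in\Phi(x)$ attaining it. For some $N$ depending only on $R$ and $A$, we have $(x,v)\in K_N$ and $y\in[A\ \ I]K_N$, so (2) applies. If the residual exceeds 1, use $\operatorname{dist}(x,S(y))\le2R$. $\square$

For example, take $\Phi(x)=g(x)+\mathbb R^m_+$, where $g_1,\dots,g_m$ are arbitrary finite convex functions. The system is then $g(x)+Ax\le y$, and the residual is $\|[g(x)+Ax-y]_+\|$. No Slater condition is required.

## 3. The best order for $C^{1,1}$ bodies and for definable sets

If $n>m$, the Euclidean ball admits no order below 2 for any $A$ of rank $m$. Hence the threshold in Theorem 4 is optimal for $m=1$. For $m\ge2$ we use bodies with many small flat faces, whose normals are supplied by the following lemma. Let $\mathbb S$ be the unit sphere in $\mathbb R^{m+1}$.

**Lemma 3.** *Fix $a>0$ and $\tau\in(0,1)$, and put $\eta=\delta^{m-\tau}$. For all small $\delta>0$, there is a $\delta$-separated set $\Xi\subset\mathbb S$ such that, for every orthonormal pair $(u,\nu)$, some $\xi\in\Xi$ satisfies*
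$$\|\xi-\nu\|<a,\qquad|\langle\xi,u\rangle|<\eta.\tag{8}$$

*Proof.* Take a Poisson process of intensity $\delta^{-m}$ on $\mathbb S$. Let $\Xi$ consist of its points that have no other point of the process within distance $\delta$.

For a fixed pair $(u,\nu)$, let $T$ be the set defined by (8) with $a/2$ and $\eta/2$ in place of $a$ and $\eta$. Its area is at least $c\eta$. Here and below, $c$ denotes positive constants depending only on $m$ and $a$.

Cover $\mathbb S$ by balls $B_k$ of radius $\delta$ with $\delta$-separated centers. Let $B_k'$ be the concentric balls of radius $2\delta$. The indices split into a bounded number of classes, within each of which the $B_k'$ are disjoint. For one class, $\sum_k\operatorname{area}(B_k\cap T)\ge c\eta$.

Consider the event that $B_k'$ contains exactly one point of the process and that this point lies in $B_k\cap T$. It has probability at least $c\delta^{-m}\operatorname{area}(B_k\cap T)$, and it implies $\Xi\cap T\ne\emptyset$. Within a class, these events are independent. Therefore
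$$\mathbb P\{\Xi\cap T=\emptyset\}\le\exp(-c\delta^{-\tau}).$$
The orthonormal pairs have an $\eta/2$-net of cardinality $O(\eta^{-2m})$. A union bound over this net completes the proof. $\square$

The convex bodies in $\mathbb R^{m+1}$, with the Hausdorff metric, form a Baire space. The strictly convex bodies are residual in it [12].

**Theorem 5.** *Let $m\ge2$. Every $K$ in a residual set of convex bodies in $\mathbb R^{m+1}$ has the following property. For every $A$ of rank $m$, there are $y$ with $D(y)=\{\bar x\}$ and points $x_j\in K\setminus\{\bar x\}$ such that*
$$x_j\to\bar x,\qquad\frac{\|Ax_j-y\|}{\|x_j-\bar x\|^\gamma}\to0\quad\text{for every }\gamma<m+1.\tag{9}$$
*The same property holds for $K+B$, which is defined by one convex inequality with a Lipschitzian derivative.*

*Proof.* For $u\in\mathbb S$, let $\pi_u$ be the orthogonal projection onto $u^\perp$. Boundaries of projections are taken in $u^\perp$. Every $A$ of rank $m$ is an isomorphism composed with some $\pi_u$, so it suffices to consider these projections.

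Call $y\in\operatorname{bd}(\pi_uK)$ *$j$-flat* if there are $x,x'\in K$ with
$$\max\{\|\pi_ux-y\|,\|\pi_ux'-y\|\}<j^{-1}\|x-x'\|^{m+1-1/j}.\tag{10}$$
Let $\mathcal U_j$ consist of the bodies $K$ such that, for every $u$, every point of $\operatorname{bd}(\pi_uK)$ is at distance less than $1/j$ from a $j$-flat point.

The set $\operatorname{bd}(\pi_uK)$ depends continuously on $(K,u)$, and the inequalities above are strict. Since the pairs $(u,y_0)$ with $y_0\in\operatorname{bd}(\pi_uK)$ form a compact set, $\mathcal U_j$ is open.

We next show that $\mathcal U_j$ is dense. It suffices to approximate a body $K_0$ with smooth boundary of positive curvature. Let $x(\xi)$ be its boundary point with outer normal $\xi$. There are constants $0<r<R$ such that
$$x(\xi)-r\xi+rB\subset K_0\subset x(\xi)-R\xi+RB,\qquad\|x(\xi)-x(\xi')\|\ge r\|\xi-\xi'\|.$$
In particular,
$$\langle\xi,x(\xi)-z\rangle\ge\|z-x(\xi)\|^2/(2R)\qquad\forall z\in K_0.\tag{11}$$

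Choose $a$ so that $\|\xi-\nu\|<a$ implies $\|x(\xi)-x(\nu)\|<1/(2j)$. Take $\Xi$ from Lemma 3 with $\tau=1/(2j)$. Since $m\ge2$, we have $\eta=o(\delta)$. Put $s=r^2\delta^2/(32R)$ and
$$K=\{z\in K_0\mid\langle\xi,x(\xi)-z\rangle\ge s\ \ \forall\xi\in\Xi\}.$$
By (11), the cap cut off by $\xi$ lies within $r\delta/4$ of $x(\xi)$. Thus the caps are disjoint, and $K$ is within $r\delta/2$ of $K_0$. The base of each cap belongs to $K$. It contains the $m$-dimensional disc of radius $\sqrt{rs}$ about $x(\xi)-s\xi$.

Fix $u$ and $y_0\in\operatorname{bd}(\pi_uK)$. The point $y_0$ is within $r\delta/2$ of a boundary point $\pi_ux(\nu)$ of $\pi_uK_0$, where $\nu\perp u$. Choose $\xi$ as in (8). Let $u'$ be the normalized projection of $u$ onto $\xi^\perp$, and put
$$x=x(\xi)-s\xi,\qquad x'=x+\sqrt{rs}\,u'.$$
Both points belong to $K$, and $\|\pi_u(x-x')\|\le\eta\sqrt{rs}$.

For $z\in K$,
$$\langle\pi_u\xi,z-x\rangle\le\langle\xi,z-x\rangle+\eta\|z-x\|,$$
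and the first term on the right is nonpositive. Let $\delta$ be small. If $\|z-x(\xi)\|\le r\delta$, the right-hand side is at most $2r\eta\delta$. Otherwise, by (11), it is at most
$$-\|z-x(\xi)\|^2/(4R)+2\eta\|z-x(\xi)\|\le0.$$
Since $\|\pi_u\xi\|\ge1/2$, there is a point $y\in\operatorname{bd}(\pi_uK)$ within $4r\eta\delta$ of $\pi_ux$.

The left-hand side of (10) is thus $O(\delta^{m+1-1/(2j)})$, while $\|x-x'\|$ is a fixed multiple of $\delta$. Also, $\|y-y_0\|\le1/(2j)+O(\delta)$. These estimates are uniform in $u$ and $y_0$. Hence $K\in\mathcal U_j$ for small $\delta$, which proves density.

Now let $K\in\bigcap_j\mathcal U_j$ be strictly convex, and fix $u$. For each $k$, the points that are $j$-flat for some $j\ge k$ form an open dense subset of $\operatorname{bd}(\pi_uK)$. By Baire's theorem, some $y$ is $j$-flat for infinitely many $j$. Strict convexity gives $D(y)=\{\bar x\}$. For each such $j$, let $x_j$ be whichever of the two points in (10) is farther from $\bar x$. Then
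$$\|\pi_ux_j-y\|<j^{-1}(2\|x_j-\bar x\|)^{m+1-1/j}.$$
Every accumulation point of $\{x_j\}$ lies in $D(y)$, and (9) follows.

Finally, $K+B=\{x\mid\operatorname{dist}^2(x,K)\le1\}$ is strictly convex, and $\operatorname{dist}^2(\cdot,K)$ is convex with a Lipschitzian gradient. Let $\nu\perp u$ be a unit outer normal to $K$ at $\bar x$. The points $\bar x+\nu$ and $x_j+\nu$ satisfy (9) for $K+B$, with $y+\nu$ in place of $y$. $\square$

This construction uses infinitely many scales. We next show that, for sets definable in an o-minimal structure on the real field, the order 2 associated with 2-regularity is generically valid for all right-hand sides. Definable sets include semialgebraic sets and sets described using the exponential function. We use cell decomposition, definable choice and the monotonicity theorem; see [5].

The following lemma is standard.

**Lemma 4.** *Let $U\subset\mathbb R^N$ be nonempty, open and definable, and let $g:U\times(0,t_0)\to\mathbb R^q$ be bounded and definable. After shrinking $U$ and $t_0$, the map $g$ is $C^2$, and its first and second derivatives in the first argument are bounded.*

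*Proof.* By cell decomposition, we may assume that $U$ is a box, that $g$ is $C^2$, and that a given partial derivative $\psi=\partial g_i/\partial a_l$ does not change sign. Integrating along segments shows that $\int_U|\psi(a,t)|\,da$ is bounded in $t$.

By Fatou's lemma and the monotonicity theorem, $\psi(a,t)$ has a finite limit as $t\to0$ for almost every $a$. Hence one of the definable sets
$$\{a\mid|\psi(a,t)|\le k\ \text{ for all }t<1/k\},\qquad k=1,2,\dots,$$
has positive measure, and so has interior points. Shrink to such an open set and repeat for all first derivatives. Then apply the same argument to these derivatives. $\square$

The idea of selecting segments definably and differentiating with respect to their direction also appears in the work of Katz and Rogers [11].

**Theorem 6.** *Let $K$ be compact, convex and definable. For all $A$ outside a nowhere dense definable set, $D(y)$ is a single point for every $y\in\operatorname{bd}(AK)$, and (2) holds with $\gamma=2$.*

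*Proof.* By Lemma 1, it suffices to show that the definable set of matrices with $\sup_{\varepsilon>0}\omega_A(\varepsilon)/\sqrt\varepsilon=\infty$ has empty interior. Suppose that it contains an open box $U$.

For $A\in U$, there are pairs $x\ne\bar x$ in $K$ with $A\bar x\in\operatorname{bd}(AK)$ for which $\|A(x-\bar x)\|/\|x-\bar x\|^2$ is arbitrarily small. Moving $x$ toward $\bar x$, we can make $\|x-\bar x\|$ small as well. By the monotonicity theorem, the minimum of $\|A(x-\bar x)\|$ over pairs with $A\bar x\in\operatorname{bd}(AK)$ and $\|x-\bar x\|=t$ is therefore $o(t^2)$.

After shrinking $U$, definable choice gives maps $x,\bar x:U\times(0,t_0)\to K$ such that
$$A\bar x\in\operatorname{bd}(AK),\qquad\|x-\bar x\|=t,\qquad q:=A(x-\bar x)=o(t^2)$$
for each $A$, and $q/t^2$ is bounded. Apply Lemma 4 to $(x,\bar x,q/t^2)$.

Fix $A$ in the resulting open set. Let $\lambda(t)$ be a unit outer normal to $AK$ at $A\bar x(A,t)$. Fix a matrix $\dot A$, and denote derivatives in this direction by dots. The function
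$$\varphi(s)=\langle\lambda(t),\,A\bar x(A,t)-Ax(A+s\dot A,t)\rangle$$
is nonnegative on an interval about 0 that does not depend on $t$. It satisfies $\varphi(0)=o(t^2)$ and $|\varphi''|\le C$. Therefore
$$|\varphi'(0)|\le\varphi(0)/s+Cs/2$$
for all small $s>0$. Optimizing in $s$ gives $\langle\lambda,A\dot x\rangle=o(t)$.

The same function with $\bar x$ in place of $x$ is nonnegative and vanishes at 0, so $\langle\lambda,A\dot{\bar x}\rangle=0$. On the other hand,
$$\dot A(x-\bar x)+A(\dot x-\dot{\bar x})=\dot q=O(t^2).$$
Thus $\langle\lambda,\dot A(x-\bar x)\rangle=o(t)$ for every $\dot A$. Every entry of $\lambda(x-\bar x)^T$ is then $o(t)$, although this matrix has Frobenius norm $t$. This is a contradiction. $\square$

*Remark 2.* If the graph of $\Phi$ is also definable, the proof of Corollary 1 gives that result with $\gamma=2$. This covers semidefinite, copositive and exponential cone constraints.

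## 4. Nonconvex equations with Lipschitzian derivatives

Without convexity, the solutions near a fold disappear when $y$ crosses the fold value, although $y$ may remain attainable elsewhere. A bound that is uniform in $y$ must therefore allow a local minimizer of the residual in place of a solution.

Let $F:\mathbb R^n\to\mathbb R^m$, and put
$$H(x)=F(x)+\sum_{l=1}^kA_l\,(x_1^l,\dots,x_n^l)^T,\qquad r_y(x)=\|H(x)-y\|.$$

**Theorem 7.** *Let $F$ have a locally Lipschitzian derivative. Assume one of the following:*

*(a) $k=m$ and $\gamma>(m+1)(m^2+2)/2$;*

*(b) $k=1$, $m\le2$ and $\gamma>m+1$.*

*Then for almost every $(A_1,\dots,A_k)$ and every $R>0$, there is $\varepsilon_0>0$ with the following property. For all $x,y$ with $\|x\|\le R$ and $r_y(x)\le\varepsilon_0$, the function $r_y$ has a local minimizer $z$ such that*
$$r_y(z)\le r_y(x),\qquad\|z-x\|\le2\sqrt n\,r_y(x)^{1/\gamma}.$$

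*Proof.* Fix an integer $R$, and restrict the coefficients to a bounded cube. The constants $c,C>0$ below may depend on these choices and on $F,m,n,\gamma$, but not on $j$.

Let $\delta=2^{-j}$ and $\varepsilon=\delta^\gamma$, with $j$ so large that $\sqrt\varepsilon\le\delta/2$. Call the coefficients *$j$-bad* if there are $x,y$ with $\|x\|\le R$ and $r_y(x)\le\varepsilon$ for which no local minimizer $z$ satisfies both $\|z-x\|_\infty\le\delta$ and $r_y(z)\le r_y(x)$. It suffices to show that almost all coefficients are $j$-bad for only finitely many $j$.

For such $x,y$, let
$$Z=\{z\mid\|z-x\|_\infty\le\delta/2,\ r_y(z)\le\varepsilon\}.$$
On each cube about $x$ of radius at most $\delta/2$, the minimum of $r_y$ is attained on the boundary. Hence, for some index $i$, the compact set $J=\{z_i\mid z\in Z\}$ has measure at least $\delta/(2n)$. We treat each $i$ separately.

Write $\sigma(T)=\min_{\|\lambda\|=1}\|T^T\lambda\|$. We claim that $\sigma(H'(z))\le C\sqrt\varepsilon$ on $Z$. Otherwise, Lipschitz continuity would give $\sigma(H')\ge2\sqrt\varepsilon$ on $z+\sqrt\varepsilon B$. By the Lyusternik–Graves covering theorem, the image of this ball would contain $y$. This contradicts the choice of $x,y$.

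Write $H(z)=H_0(z)+P(z_i)$, where the polynomial curve $P$ collects the $i$-th columns of the matrices $A_l$. Let $\widetilde H'(z)$ be $H'(z)$ with its $i$-th column deleted. Define
$$W=\{(H_0(z),z_i)\mid\|z\|_\infty\le R+1,\ \sigma(\widetilde H'(z))\le C\sqrt\varepsilon\}+2\varepsilon B\subset\mathbb R^{m+1}.$$
This set does not depend on $P$. Deleting a column cannot increase $\sigma$, so
$$(y-P(s),s)+\varepsilon B\subset W\qquad\forall s\in J.\tag{12}$$

Consider the coefficients for which (12) holds for some $y$ and some compact $J$ of diameter at most $\delta$ and measure at least $\delta/(2n)$. They form a closed set. For fixed $H_0$, let $E_j$ be its section in the space of curves $P$. By Fubini's theorem and the Borel–Cantelli lemma, it suffices to prove that $\sum_j\operatorname{vol}E_j<\infty$ for almost every $H_0$.

We first estimate $\operatorname{vol}W$ by the method of near-critical values [20]. Divide the cube $\|z\|_\infty\le R+1$ into $O(\varepsilon^{-n/2})$ cubes of side at most $\sqrt\varepsilon$. Mark those containing a point with $\sigma(\widetilde H')\le C\sqrt\varepsilon$. At the center of a marked cube, the same inequality holds with a larger constant.

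Now vary the columns of $A_1$ other than the $i$-th. For a fixed center and a fixed unit $\lambda$, the inequality $\|\widetilde H'^{\,T}\lambda\|\le C\sqrt\varepsilon$ holds on a set of measure $O(\varepsilon^{(n-1)/2})$. It is enough to consider $\lambda$ in a net of cardinality $O(\varepsilon^{-(m-1)/2})$. The mean number of marked cubes is therefore $O(\varepsilon^{-m/2})$.

On a marked cube, for suitable $z$ and $\lambda$,
$$\langle\lambda,H_0(z')-H_0(z)\rangle-\langle\lambda,\partial_iH_0(z)\rangle(z_i'-z_i)=O(\varepsilon).$$
Its contribution to $W$ thus lies in a box with $m$ sides $O(\sqrt\varepsilon)$ and one side $O(\varepsilon)$. Hence the mean of $\operatorname{vol}W$ is $O(\varepsilon)$. By Markov's inequality and the Borel–Cantelli lemma, almost every $H_0$ satisfies
$$\operatorname{vol}W\le j^2\varepsilon\qquad\text{for all large }j.\tag{13}$$

In case (a), let $\mathcal T$ be the set of tuples $(s_0,\dots,s_m)$ with pairwise distances at least $\delta/(8nm)$. Then $\operatorname{vol}(\mathcal T\cap J^{m+1})\ge(\delta/(4n))^{m+1}$. Consider the set of pairs consisting of a tuple in $\mathcal T$ and a polynomial curve $g$ of degree at most $m$ such that $(g(s_l),s_l)\in W$ for all $l$. We estimate its measure in two ways.

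By (12), we may take $g=y'-P$ with $P\in E_j$ and $\|y'-y\|\le\varepsilon$. So the measure is at least $c\,\varepsilon^m\delta^{m+1}\operatorname{vol}E_j$.

For a fixed tuple, the Jacobian of $g\mapsto(g(s_0),\dots,g(s_m))$ is the $m$-th power of a Vandermonde determinant. So the measure is at most $C\delta^{-m^2(m+1)/2}(\operatorname{vol}W)^{m+1}$. With (13), this gives the summable bound
$$\operatorname{vol}E_j\le Cj^{2m+2}\delta^{\,\gamma-(m+1)(m^2+2)/2}.$$

In case (b), $P(s)=bs$. The centers of the balls in (12) lie on a segment of length $\ell=C\delta$ with direction $(-b,1)$. These balls fill a fixed fraction of the $\varepsilon$-neighborhood of the segment.

Put $\tau=\varepsilon/\ell$. We can select $N\ge c\,\tau^{-m}\operatorname{vol}E_j$ such segments with $\tau$-separated directions. After rescaling by $1/\ell$, Theorem 3 gives, for every $\eta>0$,
$$\operatorname{vol}W\ge c_\eta\,\varepsilon^\eta\delta^{m+1}\operatorname{vol}E_j.$$
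By (13), $\operatorname{vol}E_j\le C_\eta j^2\delta^{\gamma(1-\eta)-m-1}$. This is summable for small $\eta$. $\square$

*Remark 3.* The threshold in (b) is optimal. The fold $s^2$ and the cusp $(s^3+st,t)$ persist under small linear perturbations. At the singular point the solution is isolated, and the residual vanishes to order $m+1$ along a curve. By the Łojasiewicz gradient inequality, there are no other local minimizers nearby.

We do not claim that the order in (a) is optimal. The proof of (b) applies to any $m$ for which the estimate of Theorem 3, a form of the Kakeya conjecture, holds in $\mathbb R^{m+1}$.

## 5. Uniform convergence rates for penalty methods

We return to a compact convex set $K$. Let $f$ be Lipschitz continuous on $K$ with constant $l$. For $y\in AK$, let $v(y)$ be the minimum of $f$ on $D(y)$. Fix $\beta>0$, and let $x(\alpha,y)$ be any global minimizer on $K$ of the penalty function
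$$f(x)+\alpha\|Ax-y\|^\beta.$$
Parts (a) and (b) below follow the argument of [10, Theorem 7]. Our error bounds make that argument applicable to all feasible $y$ at once.

**Theorem 8.** *Let $\gamma>m+1$ and $\gamma'>m+2$. If $K$ is definable, one may instead take $\gamma=\gamma'=2$. For almost every $A$, with $M$ as in (2), the following statements hold.*

*(a) If $\beta\gamma\le1$, there is $\alpha_0$ such that $x(\alpha,y)$ minimizes $f$ on $D(y)$ for all $\alpha>\alpha_0$ and all $y\in AK$.*

*(b) If $\beta\gamma>1$, then for all $\alpha>0$ and all $y\in AK$,*
$$0\le v(y)-f(x(\alpha,y))\le(Ml)^{\beta\gamma/(\beta\gamma-1)}\alpha^{-1/(\beta\gamma-1)}.$$

*(c) Let $f(x)=\langle c,x\rangle$. For almost every $c$, the solution $\bar x(y)$ is unique for every $y\in AK$, and there is $M'$ such that*
$$\|x-\bar x(y)\|^{\gamma'}\le M'\big(|f(x)-v(y)|+\|Ax-y\|\big)\qquad\forall x\in K,\ \forall y\in AK.\tag{14}$$
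*If $\beta\gamma>1$, then $\|x(\alpha,y)-\bar x(y)\|=O(\alpha^{-1/(\gamma'(\beta\gamma-1))})$ as $\alpha\to\infty$, uniformly in $y$.*

*Proof.* By Theorem 4 or Theorem 6, (2) holds for almost every $A$. Put $x=x(\alpha,y)$ and $r=\|Ax-y\|$. Comparing $x$ first with a solution and then with its projection onto $D(y)$, we obtain
$$\alpha r^\beta\le v(y)-f(x)\le Ml\,r^{1/\gamma}.\tag{15}$$
If $\beta\gamma\le1$ and $r>0$, then $\alpha\le Ml\,(\operatorname{diam}AK)^{1/\gamma-\beta}$. This proves (a).

If $\beta\gamma>1$, then $r\le(Ml/\alpha)^{\gamma/(\beta\gamma-1)}$. Substituting this in (15) proves (b).

For (c), let $\hat A$ be the matrix $A$ with the additional row $c^T$. The point $(y,v(y))$ lies on the boundary of $\hat AK$. Theorem 4 or Theorem 6, applied with $m+1$ rows, gives uniqueness and (14) for almost every $(A,c)$. The last assertion follows from (14), (b) and the estimate for $r$. $\square$

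For the quadratic penalty and almost every $A$, the error in the optimal value is thus $O(\alpha^{-\theta})$ for every $\theta<1/(2m+1)$, whatever the compact convex set $K$. If $K$ is definable, it is $O(\alpha^{-1/3})$. The latter is the rate obtained in [10] at a 2-regular solution. Here it holds with one constant for all feasible right-hand sides.

## References

1. Basu, S., Mohammad-Nezhad, A. (2022): Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034
2. Bolte, J., Daniilidis, A., Lewis, A.S. (2011): Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. **36**, 55–70
3. Borwein, J.M., Li, G., Yao, L. (2014): Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. SIAM J. Optim. **24**, 498–527
4. Córdoba, A. (1977): The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math. **99**, 1–22
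5. van den Dries, L., Miller, C. (1996): Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540
6. Ewald, G., Larman, D.G., Rogers, C.A. (1970): The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20
7. Hamada, N., Hayano, K., Teramoto, H. (2024): Characterization of generic parameter families of constraint mappings in optimization. arXiv:2407.12333
8. Hoffman, A.J. (1952): On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265
9. Ioffe, A.D. (2007): A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. **335**, 882–901
10. Izmailov, A.F., Solodov, M.V. (2001): Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications. Math. Program. **89**, 413–435
11. Katz, N.H., Rogers, K.M. (2018): On the polynomial Wolff axioms. Geom. Funct. Anal. **28**, 1706–1716
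12. Klee, V. (1959): Some new results on smoothness and rotundity in normed linear spaces. Math. Ann. **139**, 51–63
13. Lindstrom, S.B., Lourenço, B.F., Pong, T.K. (2023): Error bounds, facial residual functions and applications to the exponential cone. Math. Program. **200**, 229–278
14. Pang, J.-S. (1997): Error bounds in mathematical programming. Math. Program. **79**, 299–332
15. Robinson, S.M. (1975): An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273
16. Schneider, R. (2014): Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press
17. Sturm, J.F. (2000): Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248
18. Vershynin, R. (2018): High-Dimensional Probability. Cambridge University Press
19. Wang, H., Zahl, J. (2025): Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655
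20. Yomdin, Y. (1983): The geometry of critical and near-critical values of differentiable mappings. Math. Ann. **264**, 495–515
21. Zalgaller, V.A. (1972): k-dimensional directions singular for a convex body F in Rⁿ. Zap. Nauchn. Sem. LOMI **27**, 67–72
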